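# On the Limits of Memory-Based Temporal Graph Learning: An Exponential Width Lower Bound and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory-based methods for temporal graph learning (TGL) store each node's history in a vector and do not differentiate through it. Cong, Kang, Tong and Mahdavi (2024) bound their generalization error by the feature-label alignment (FLA) at initialization, with no dependence on the history length $T$. We show that this independence fails, and determine its exact exponential cost on a one-bit recall task. For the activation $\tanh(\rho z)$ with any $\rho>\sqrt{3/2}$, the task has i.i.d. examples and bounded normalized FLA. Nevertheless, ① SGD does no better than chance from a polynomial width up to width $e^{\lambda T}$, and ② it succeeds just above that width. The exponent $\lambda$ is explicit, and the two statements match up to polynomial factors. The cause is the stop-gradient update: ③ the same network learns the task at polynomial width under full backpropagation, and also when only its output layer is trained.

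## 1 Introduction

In a temporal graph, such as a stream of payments or clicks, the label of a node may depend on an interaction far in its past. Memory-based methods, including JODIE (Kumar et al., 2019) and TGN (Rossi et al., 2020), handle this by updating a stored vector at every interaction. To keep training affordable, they treat the previously stored vectors as constants when computing gradients.

Cong et al. (2024) compare this design with GNN-based and RNN-based methods. For width $m\gtrsim N^2\log(1/\delta)$, their Theorem 1 bounds the error of SGD on $N$ examples by

$$
O\big(DRC/\sqrt N\big)+O\big(\sqrt{\log(1/\delta)/N}\big)+\Delta .
$$

Here $R^2$ is of the order of the FLA, and $\Delta$ measures distribution drift. For GNNs and RNNs, $C$ grows exponentially with the number of layers or steps. For the memory-based method with a $\rho$-Lipschitz activation, $\rho\ge1$, they state $C=\rho$ and $D=4$. Long histories therefore appear to cost nothing beyond their effect on the FLA.

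Their proof holds the incoming memories fixed while the weights vary. However, the memories of the next example are computed with the updated weights. We show that this effect can make every prediction essentially independent of its label, even though the FLA is as favorable as possible and no gradient explodes.

**Contributions.**

- (*Lower bound*) Theorem 1 gives a task with bounded normalized FLA and $\Delta=0$ on which the error stays near $1/2$ up to exponential width. The memory-based bound above is therefore false in its stated generality.
- (*Sharpness*) The same theorem locates the largest learnable history length within a logarithmic window. This determines the exponent of the critical width.
- (*Separation*) Theorem 2 shows that full backpropagation needs only polynomial width and sample size. On this task, the exponential dependence belongs to the stop-gradient method.

## 2 Related works and preliminaries

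**Generalization and width.** Bounds in terms of the FLA go back to Arora et al. (2019) and Cao and Gu (2019). For feedforward ReLU networks, width polynomial in the depth and inverse tangent margin suffices (Ji and Telgarsky, 2020; Chen et al., 2021). Allen-Zhu et al. (2019) prove convergence at polynomial width for critically initialized ReLU RNNs.

The closest width result is that of Cayci and Eryilmaz (2024). For diagonal RNNs, their *sufficient* width becomes exponential in $T$ beyond a cutoff set by the Lipschitz constant, reflecting exploding gradients. We prove an exponential *lower* bound, with a matching exponent, for a method whose gradients do not explode. Wang and Yang (2027) obtain exponential width requirements of a different kind, in the accuracy with which a two-layer network follows its mean-field limit.

**Truncated backpropagation.** Truncation biases the gradient and can cause divergence (Tallec and Ollivier, 2017). Positive analyses control this bias (Aicher et al., 2019; Schiller and Müller, 2026). Bravo et al. (2024) demonstrate experimentally a gap between truncated and full backpropagation on temporal graphs. In our example, the truncated gradients at initialization already separate the data with constant normalized margin. We know of no earlier width lower bound in that situation.

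**Random recurrent networks.** Chaos above unit gain, and the variance and correlation maps that describe it, come from mean-field theory (Sompolinsky et al., 1988; Molgedey et al., 1992; Poole et al., 2016). Clark (2026) calculates the limiting Lyapunov spectrum. We need estimates at finite width while SGD changes the weights. For these we use Gaussian conditioning (Bolthausen, 2014; Bayati and Montanari, 2011), with uniform concentration over the revealed subspace as in Li and Wei (2022). Training only the output layer is reservoir computing (Jaeger, 2001).

## 3 Generalization limits of the memory-based method

### 3.1 Problem setting

**Memory-based method.** We use the model of Cong et al. (2024). When $u$ and $v$ interact with edge feature $e$, the memory of $u$ becomes

$$
s_u=\sigma\big(\kappa(W^{(1)}s_u^++W^{(2)}s_v^++W^{(3)}e)\big)\in\mathbb R^m,\qquad \kappa=1/\sqrt3,
$$

and symmetrically for $v$. The superscript $+$ denotes the previous memory with its gradient stopped. A node with zero node features starts with zero memory. The prediction is $f=W^{(4)}s_u$.

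The weights $\theta_0$ are i.i.d. $\mathcal N(0,1/m)$. SGD takes one step of size $\eta$ per example on the loss $\log(1+e^{-yf})$.

**Recall task.** Fix $N$, $T$ and $\delta\in(0,1/e]$. Put $n=\lceil N^2/\delta\rceil$, and let $o_+,o_-,o_1,\dots,o_n$ be the standard basis of $\mathbb R^{n+2}$. To generate an example $(X,y)$, draw a label $y\in\{\pm1\}$ and a tag $j\in[n]$ uniformly and independently. Two new nodes with zero node features then interact $T$ times, with

$$
e_1=o_y,\qquad e_2=\dots=e_{T-1}=0,\qquad e_T=(o_++o_-+o_j)/\sqrt3 .
$$

The model predicts $y$ after the last interaction. The tag serves only to make the tangent kernel invertible.

The examples are i.i.d. and arrive one after another, so $\Delta=0$. The quantity bounded by Cong et al. is then

$$
\mathrm{Err}=\frac1N\sum_{i=1}^N\Pr_{(X,y)}\big[yf(X;\theta_{i-1})<0\big].
$$

**Feature-label alignment.** Let $J$ have rows $J_i=\nabla_\theta f(X_i;\theta_0)$, computed with the stop-gradient. The FLA is $\mathbf y^\top(JJ^\top)^{-1}\mathbf y$. Because it depends on the scale of the gradients, we also use the normalized value

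$$
\bar R^2=\mathrm{FLA}\cdot\max_i\|J_i\|^2 .
$$

This is always at least $1$, and it bounds the number of perceptron mistakes on the features $J_i$ (Novikoff, 1962).

### 3.2 Assumptions and main results

Throughout, $c,C,m_0$ and implied constants are positive and depend only on $\rho$. The values of $c,C$ may change from line to line. We write $\phi=\tanh$ and $Z\sim\mathcal N(0,1)$.

**Assumption 1.** The activation is $\sigma(z)=\tanh(\rho z)$, with $g:=\rho\sqrt{2/3}>1$.

Let $q_*$ be the positive solution of $q=g^2\mathbb E\phi(\sqrt qZ)^2$, and put $\chi=g^2\mathbb E\phi'(\sqrt{q_*}Z)^2$. Lemma 1 shows that $q_*$ is unique and $\chi>1$. Define

$$
T_0=\frac{\log m}{\log g^2},\qquad
T^\star=T_0+\frac{2\log(1/\eta)}{\log\chi},\qquad
M=\frac{NT\max\{1,\eta m\}}{\delta}.
$$

It takes about $T_0$ interactions for the memory coordinates to reach constant size.

**Assumption 2.** $T\ge T_0$ and $m\ge\max\{m_0,M^{20}\}$.

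**Theorem 1.** *Under Assumptions 1 and 2, each of the following holds with probability at least $1-\delta$ over the data and initialization.*

*(a) The matrix $JJ^\top$ is invertible, $\mathrm{FLA}\le C/m$, and $\max_i\|J_i\|^2\le Cm$. In particular, $\bar R\le C$.*

*(b) If $T\ge T^\star+C\log M$, then*

$$
\mathrm{Err}\ge\frac12-C\sqrt{\frac{\log(1/\delta)}N}.
$$

*(c) If $T\le T^\star-C\log M$, then*

$$
\mathrm{Err}\le C\Big(1+\frac1{\eta m}\Big)\frac{\log(1/\delta)}N .
$$

*If only $W^{(4)}$ is trained, the bound in (c) holds without the condition $T\le T^\star-C\log M$.*

The squared gradient norm is of order $m$, so the natural step size is $\eta=1/m$. Substituting it gives the critical width.

**Corollary 1.** *Let $\eta=1/m$ and*

$$
\lambda=\Big(\frac1{\log g^2}+\frac2{\log\chi}\Big)^{-1}.
$$

*Under Assumptions 1 and 2, the lower bound (b) holds when $m\le e^{\lambda T}(NT/\delta)^{-C}$. The upper bound (c) holds when $m\ge e^{\lambda T}(NT/\delta)^{C}$.*

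Retuning the step size does not restore a history-independent bound.

**Corollary 2.** *Fix $\rho>\sqrt{3/2}$, $\delta=1/100$ and $N\ge C$. For all sufficiently large $m$ and every $0<\eta\le m^{-24/25}$, there is $T\le C\log m$ such that, with probability at least $1/5$, the conclusions of (a) hold and $\mathrm{Err}\ge1/3$.*

This range includes the step size $R/(m\rho\sqrt{2N})$ of Cong et al., whether $R$ is taken of order $m^{-1/2}$ or of order $1$. Under either reading, their bound would be $O(N^{-1/2})$.

### 3.3 Discussion: insights and limitations

**Why the FLA misses the failure.** With fixed weights, each label produces essentially one final memory, and the two memories are nearly orthogonal. This is what the FLA records. An SGD step changes the first memory of the next example by about $\eta$. After $T_0$ interactions, the relative change grows by a factor $\sqrt\chi$ per interaction, reaching order one at time $T^\star$. The output layer then receives a vector unrelated to those on which it was trained.

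**Limitations.** The result concerns $\rho>\sqrt{3/2}$. The theorem of Cong et al. allows this range, but their empirical evaluation uses $\rho=1$, about which we make no claim. The small FLA relies on histories with the same label agreeing before their last interaction. We do not treat widths below $M^{20}$ or the window $|T-T^\star|<C\log M$.

## 4 Removing the stop-gradient

Now differentiate through all $T$ interactions, keeping the network and task unchanged. Define

$$
Q(q)=g^2\mathbb E\phi(\sqrt qZ)^2,\qquad G(q)=g^2\mathbb E\phi'(\sqrt qZ)^2,
$$

$$
q_1=\frac{g^2}{2m},\qquad q_{t+1}=Q(q_t),\qquad \Gamma_t^2=\prod_{k<t}G(q_k).
$$

**Theorem 2.** *Let $\eta=T^{-6}\Gamma_T^{-2}$. Suppose Assumptions 1 and 2 hold and $m\ge(NT/\delta)^C$. With probability at least $1-\delta$, SGD with full backpropagation satisfies*

$$
\mathrm{Err}\le\frac{CT^{10}\log(NT/\delta)}N .
$$

Corollary 1 and Theorem 2 both use the inverse squared gradient norm as the step size, up to a polynomial in $T$. The full gradient finds directions in which an exponentially small weight change corrects the prediction. The stopped gradient must move the weights much farther to have the same direct effect, and this scrambles the memory. Theorem 2 assumes exact arithmetic, and we have not optimized its exponent.

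## 5 Conclusion

Stopping the gradient removes the history length from the gradient norm, but not from the generalization problem. On one-bit recall, a supercritical memory-based network has bounded normalized FLA and a critical width of $e^{\lambda T}$, up to polynomial factors. A bound covering all Lipschitz activations must therefore also account for the sensitivity of the memory to the weights.

---

**Organization of the appendices.** Appendix A collects common estimates. Appendix B proves the lower bound. Appendix C proves the rest of Theorem 1 and Corollary 2, and Appendix D proves Theorem 2.

## A Useful lemmas

Set $\varepsilon=M^2/\sqrt m\le M^{-8}$. Since $M\ge T\ge c\log m$, taking $m_0$ large makes $M$ and $T$ exceed any required constant.

### A.1 Representation and gradient computation

The two nodes of an example always have equal memories. Put $A=\rho\kappa(W^{(1)}+W^{(2)})$, $B=\rho\kappa W^{(3)}$ and $a=(W^{(4)})^\top$. Their initial entries have variances $g^2/m$, $g^2/(2m)$ and $1/m$. Example $i$ computes

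$$
s_{i,0}=0,\quad z_{i,t}=A_{i-1}s_{i,t-1}+B_{i-1}e_{i,t},\quad s_{i,t}=\phi(z_{i,t}),\quad f_i=a_{i-1}^\top s_{i,T}.
$$

Write $\gamma_i=y_i/(1+e^{y_if_i})$ and $u_i=a_{i-1}\odot\phi'(z_{i,T})$. The stop-gradient step is

$$
A_i=A_{i-1}+\eta g^2\gamma_iu_is_{i,T-1}^\top,\quad
B_i=B_{i-1}+\tfrac12\eta g^2\gamma_iu_ie_{i,T}^\top,\quad
a_i=a_{i-1}+\eta\gamma_is_{i,T}.
\tag{1}
$$

Since $\|s_{i,t}\|\le\sqrt m$ and $\eta N\le M/m$, whenever $\|a_0\|\le2$ we have

$$
\|a_i-a_0\|\le M/\sqrt m,\qquad \|A_i-A_0\|\le CM/\sqrt m,\qquad \|B_i-B_0\|\le CM/m.
\tag{2}
$$

Let $I=\#\{i:y_if_i<0\}$. Given $\theta_0$ and the earlier examples, the $i$-th mistake indicator has mean equal to the risk of $\theta_{i-1}$. Hence each of the following holds with probability at least $1-\delta/4$:

$$
\mathrm{Err}\ge\frac IN-C\sqrt{\frac{\log(1/\delta)}N},\qquad
\mathrm{Err}\le\frac{2I+2\log(4/\delta)}N.
\tag{3}
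$$

The first is Azuma's inequality. The second is Markov's inequality for $\exp(N\,\mathrm{Err}/2-I)$, whose mean is at most $1$ because $1-p+p/e\le e^{-p/2}$. Both apply to any of our training rules.

### A.2 Scalar estimates

For $0<q\le4g^2$, $x\in[0,1]$ and an independent copy $Z'$ of $Z$, define

$$
\chi(q)=\frac{qG(q)}{Q(q)},\qquad
\Phi_q(x)=\frac{g^2}{Q(q)}\,\mathbb E\operatorname{Var}\Big[\phi\big(\sqrt{q(1-x)}Z+\sqrt{qx}Z'\big)\,\Big|\,Z\Big].
$$

**Lemma 1.**

*(i) The functions $G(q)$ and $Q(q)/q$ are decreasing and lie in $[c,g^2]$, and $0<d\log Q/d\log q<1$. Both $G$ and $\chi(\cdot)$ are Lipschitz in $\sqrt q$. Also $\chi(q)>1$ and $\chi(0+)=1$.*

*(ii) The positive fixed point $q_*$ is unique, and $q_t\uparrow q_*$. For $t\ge T_0$,*

$$
q_t\ge c,\qquad q_*-q_t\le Ce^{-c(t-T_0)},\qquad \prod_{k<t}\chi(q_k)\asymp\chi^{t-T_0}.
$$

*(iii) The map $\Phi_q:[0,1]\to[0,1]$ is increasing and concave, with $\Phi_q(0)=0$ and $\Phi_q(x)\ge\max\{x,\chi(q)x(1-Cx)\}$. For $q$ bounded away from zero, $\Phi_q(x)\ge x+cx(1-x)$.*

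*(iv) For a standard Gaussian vector $\zeta$,*

$$
g^2|\mathbb E\,\phi(\zeta\cdot\alpha)\phi(\zeta\cdot\beta)|\le|\cos(\alpha,\beta)|\sqrt{Q(\|\alpha\|^2)Q(\|\beta\|^2)},
$$

$$
g^2\,\mathbb E\,\phi'(\zeta\cdot\alpha)^2(\zeta\cdot\beta)^2\le G(\|\alpha\|^2)\|\beta\|^2 .
$$

*The last inequality is an equality when $\alpha\perp\beta$.*

*Proof.* The functions $\phi(z)/z$ and $\phi'(z)$ are positive, Lipschitz, decreasing in $|z|$, and equal to $1$ at zero. This gives the bounds, monotonicity and regularity in (i). The logarithmic derivative of $Q$ is $\mathbb E[z\phi(z)\phi'(z)]/\mathbb E\phi(z)^2$ with $z=\sqrt qZ$. It lies in $(0,1)$ because $0<z\phi'(z)<\phi(z)$ for $z>0$.

Let $\pi_k$ be the squared coefficients of $\phi(\sqrt q\,\cdot)$ in the orthonormal Hermite basis, normalized to sum to $1$. They vanish for even $k$. Also $\pi_1<1$, and $\pi_1$ is continuous in $q$. Mehler's formula and differentiation of the expansion give

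$$
\Phi_q(x)=1-\sum_k\pi_k(1-x)^k,\qquad \sum_kk\pi_k=\chi(q),
$$

$$
\sum_kk(k-1)\pi_k=\frac{g^2q^2\,\mathbb E\phi''(\sqrt qZ)^2}{Q(q)}\le C.
$$

These imply $\chi(q)>1$ and (iii). For the last claim in (iii), use $(1-x)^k\le(1-x)^2$ for $k\ge2$.

The same expansion and Cauchy–Schwarz give the first inequality in (iv). For the second, decompose $\beta$ parallel and orthogonal to $\alpha$, and use that $Z^2$ and $\phi'(\sqrt qZ)^2$ are negatively correlated.

For (ii), existence, uniqueness and monotone convergence follow from (i), $Q(q)/q\to g^2>1$ at zero, and $Q<g^2$. Moreover, $g^2qe^{-Cq}\le Q(q)\le g^2q$. The upper bound gives $q_t\le g^{2(t-T_0)}$, so $\sum_{t\le T_0}\sqrt{q_t}\le C$. The lower bound then gives $q_{\lfloor T_0\rfloor}\ge c$. On $[c,q_*]$, the map $Q$ is a strict contraction in logarithmic coordinates, which gives geometric convergence. Thus $\sum_{k\le T_0}|\chi(q_k)-1|$ and $\sum_{k>T_0}|\chi(q_k)-\chi|$ are bounded, and the product estimate follows. ∎

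### A.3 Gaussian estimates

**Lemma 2.** *Let $\Xi$ be an $m\times d$ standard Gaussian matrix, with $d\log m\le m$. With probability at least $1-m^{-2}$, the following holds simultaneously for $\|\alpha\|,\|\beta\|\le2g$ and $0\le\tau\le2g$. The average of each function below over the rows $\zeta$ of $\Xi$ differs from its expectation by at most $C\sqrt{d\log m/m}$ times its scale.*

| | Function | Scale |
|---|---|---|
| (U1) | $\phi(\zeta\cdot\alpha)\phi(\zeta\cdot\beta)$ | $\lVert\alpha\rVert\lVert\beta\rVert$ |
| (U2) | $\phi'(\zeta\cdot\alpha)^2(\zeta\cdot\beta)^2$ | $\lVert\beta\rVert^2$ |
| (U3) | $\zeta_1\phi'(\zeta\cdot\alpha)(\zeta\cdot\beta)$ | $\lVert\beta\rVert$ |
| (U4) | $\operatorname{Var}_Z\phi(\zeta\cdot\alpha+\tau Z)$ | $\tau^2$ |

*Proof.* Divide by the scale, and treat the unit directions of $\alpha$ and $\beta$ as additional parameters. Each function becomes a bounded Lipschitz function of $(\zeta\cdot\alpha,\zeta\cdot\beta,\tau)$, multiplied by at most two unit linear forms in $\zeta$. For (U4), this follows from

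$$
\frac{\operatorname{Var}\phi(\nu+\tau Z)}{\tau^2}
=\frac12\mathbb E\Big[(Z-Z')^2\Big(\int_0^1\phi'\big(\nu+\tau Z'+h\tau(Z-Z')\big)\,dh\Big)^2\Big].
\tag{4}
$$

The normalized functions are therefore uniformly subexponential, and $C(1+\|\zeta\|)^3$-Lipschitz in the parameters. Apply Bernstein's inequality on an $m^{-3}$-net with $e^{Cd\log m}$ points. Except with exponentially small probability, all rows have norm at most $3\sqrt m$. Passing from the net to all parameters then costs $O(m^{-3/2})$. ∎

**Lemma 3.** *Let $h_1,\dots,h_m:\mathbb R\to\mathbb R$ be $L$-Lipschitz, let $V\subset\mathbb R^m$ be a fixed subspace of dimension at most $M^2$, and let $\xi\sim\mathcal N(0,\mathrm{Id}_m)$. With probability at least $1-m^{-2}$,*

$$
\operatorname{dist}\big((h_j(\xi_j))_j,V\big)\ge\Big(\sum_j\operatorname{Var}h_j(Z)\Big)^{1/2}-CLM.
$$

*Proof.* Call the distance $F$. The vector has diagonal covariance with entries at most $L^2$, so $\mathbb EF^2\ge\sum_j\operatorname{Var}h_j(Z)-L^2M^2$. Since $F$ is $L$-Lipschitz in $\xi$, the Gaussian Poincaré inequality gives $\operatorname{Var}F\le L^2$. Gaussian concentration gives $F\ge\mathbb EF-2L\sqrt{\log m}$ with the stated probability. Combine these three bounds. ∎

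### A.4 Revealing the recurrent matrix

The *reference example* of label $y$ has its last edge feature replaced by zero and is evaluated at $\theta_0$. We mark its quantities with a bar, as in $\bar s_{y,t}$. A *run* processes the training examples, optionally preceded by the two reference examples, which cause no update. We also allow runs that update only $a$.

Condition on the data. Apply Gram–Schmidt to the states $s_{i,t}$, $1\le t<T$, in the order in which the run computes them. This gives unit vectors $v_{i,t}$. If a state is already in the current span, choose a new orthogonal unit vector by a fixed measurable rule.

Form a matrix $\Xi$ whose columns are, in order, $\sqrt m\,a_0$, the columns of $\sqrt{2m}B_0/g$, and the vectors

$$
\xi_{i,t}=\sqrt m\,A_0v_{i,t}/g .
$$

There are at most $n+3+(N+2)T\le M^2$ columns.

**Lemma 4.** *The entries of $\Xi$ are i.i.d. standard Gaussian. The vectors $s_{i,t}$ and $v_{i,t}$, and all earlier weight increments, are determined by the columns preceding $\xi_{i,t}$.*

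*Proof.* The forward pass and (1) use $A_0$ only through the products $A_0s_{i,t}$. Each such product is determined by the columns up to $\xi_{i,t}$, which proves the second claim by induction.

Also by induction, conditionally on the earlier columns, the restriction of $A_0$ to the orthogonal complement of the earlier $v$'s retains its original Gaussian law. Under this conditioning, $v_{i,t}$ is a fixed unit vector in that complement. Its image is Gaussian and independent of the restriction to the remaining complement. ∎

We can now write

$$
z_{i,t}=\Xi\alpha_{i,t}+r_{i,t},\qquad r_{i,t}=(A_{i-1}-A_0)s_{i,t-1}+(B_{i-1}-B_0)e_{i,t}.
$$

The coefficient vectors have first coordinate zero and satisfy

$$
\langle\alpha_{i,t},\alpha_{k,t'}\rangle=\frac{g^2}m\Big(\langle s_{i,t-1},s_{k,t'-1}\rangle+\frac12\langle e_{i,t},e_{k,t'}\rangle\Big).
\tag{5}
$$

In particular, $\|\alpha_{i,t}\|\le2g$.

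Let $\mathcal E$ be the event that Lemma 2 holds for $\Xi$, that $\|A_0\|\le3g$, and that $\|a_0\|_\infty\le C\sqrt{M/m}$. It has probability at least $1-1/m$. On $\mathcal E$, the errors in Lemma 2 are $O(\varepsilon)$ times the scales. Taking $\alpha=0$ in (U2) gives $\|\Xi\beta\|=(1+O(\varepsilon))\sqrt m\|\beta\|$. Hence $1/2\le\|a_0\|\le2$ and $\|B_0\|\le C$.

By (2) and (5),

$$
\|r_{i,t}\|\le CM\|\alpha_{i,t}\|.
\tag{6}
$$

If $\alpha,\beta$ have first coordinate zero, (U3) has mean zero. Integrating it along their segment gives

$$
|a_0^\top(\phi(\Xi\alpha)-\phi(\Xi\beta))|\le CM^2\|\alpha-\beta\|.
\tag{7}
$$

**Lemma 5.** *On $\mathcal E$, every example in the run satisfies*

$$
\frac{g^2}m\|s_{i,t}\|^2=Q(\|\alpha_{i,t}\|^2)(1+O(\varepsilon)),\qquad \|\alpha_{i,t}\|^2=q_t(1+O(T\varepsilon)).
$$

*Moreover, $|\cos(s_{i,t},s_{k,t'})|\le CT\varepsilon$ for distinct $t,t'\in[1,T-1]$, and $|\cos(\bar s_{+,t},\bar s_{-,t})|\le CT\varepsilon$ for $1\le t\le T$.*

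*Proof.* The first estimate follows from (U1) and (6). The second follows from (5), since $Q$ is $1$-Lipschitz in logarithmic coordinates. The last edge feature adds only $O(1/m)$, while $q_T\ge c$.

By (U1), (6) and Lemma 1(iv), the absolute cosine of two states exceeds that of their coefficient vectors by at most $C\varepsilon$. Iterate backwards using (5) until one time index equals $1$. In both stated cases, the coefficient vectors reached are orthogonal. ∎

## B Lower bound for the memory-based method

### B.1 Proof sketch

We track the fraction of a memory's squared norm that lies outside the span of all earlier memories.

- Lemma 6 shows that even a tiny fraction grows to nearly $1$.
- Lemma 7 shows that the prediction is then close to a fresh symmetric random variable. It also shows that the resulting SGD step supplies the tiny fraction needed for the next example.

Use the run without reference examples. For $2\le t\le T$, let $\tau_{i,t}\ge0$ be the coefficient of $\xi_{i,t-1}$ in $\Xi\alpha_{i,t}$. It equals $g/\sqrt m$ times the distance of $s_{i,t-1}$ from the span of the earlier $v$'s. Put

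$$
x_{i,t}=\tau_{i,t}^2/\|\alpha_{i,t}\|^2 .
$$

Assume $T\ge T^\star+C\log M$. We work on $\mathcal E$ and on at most $NT$ further concentration events specified below. Each is obtained by conditioning only on earlier columns of $\Xi$, and each fails with probability at most $m^{-2}$.

### B.2 Useful lemmas

**Lemma 6.** *If $x_{i,2}\ge\eta^2/M^3$, then $1-x_{i,T}\le CM^{-7}$.*

*Proof.* Drop the index $i$ and write $\hat q_t=\|\alpha_t\|^2$. For $2\le t<T$,

$$
z_t=\nu+\tau_t\xi_{t-1},\qquad \nu=\Xi\alpha'+r_t,\qquad \|\alpha'\|^2=\hat q_t(1-x_t),
$$

where $\alpha'$ is $\alpha_t$ with the coefficient $\tau_t$ set to zero. The columns preceding $\xi_{t-1}$ determine $\nu$, $\tau_t$, and the span of all $v$'s up to and including $v_{t-1}$. Lemma 3 with $L=\tau_t$ therefore gives

$$
\tau_{t+1}^2\ge\frac{g^2}m\sum_j\operatorname{Var}\phi(\nu_j+\tau_tZ)-C\varepsilon\tau_t^2 .
$$

By (4), each variance is $C\tau_t^2$-Lipschitz in $\nu_j$. By (6), removing $r_t$ costs at most $C\varepsilon\tau_t^2$. Then (U4) yields

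$$
\tau_{t+1}^2\ge Q(\hat q_t)\Phi_{\hat q_t}(x_t)-C\varepsilon\tau_t^2 .
$$

We have $\tau_t^2\le CQ(\hat q_t)\Phi_{\hat q_t}(x_t)$ and $\hat q_{t+1}=Q(\hat q_t)(1+O(\varepsilon))$. Consequently,

$$
x_{t+1}\ge(1-C\varepsilon)\Phi_{\hat q_t}(x_t).
\tag{8}
$$

The error is multiplicative, so (8) remains useful however small $x_t$ is.

Define $\tilde x_2=\eta^2/M^3$ and $\tilde x_{t+1}=\Phi_{\hat q_t}(\tilde x_t)$. This sequence is nondecreasing. Monotonicity, concavity and (8) give $x_t\ge(1-C\varepsilon)^{t-2}\tilde x_t$.

For $t\ge T_0$, Lemma 1(iii) shows that the odds $\tilde x_t/(1-\tilde x_t)$ grow by a factor of at least $1+c$ per step. Fix a small constant $c_1$. The terms $\tilde x_t<c_1$ with $t\ge T_0$ thus have bounded sum. Multiplying the inequalities $\tilde x_{t+1}\ge\chi(\hat q_t)\tilde x_t(1-C\tilde x_t)$, and using Lemmas 1(ii) and 5, gives

$$
\tilde x_t\ge c\,\chi^{t-T_0}\eta^2/M^3
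$$

until the sequence reaches $c_1$. This happens by time $T^\star+C\log M$. After another $C\log M$ steps the odds exceed $M^7$. Since $T\varepsilon\le M^{-7}$, the lemma follows. ∎

Define $\tilde f_i=a_0^\top\phi(\sqrt{q_*}\,\xi_{i,T-1})$.

**Lemma 7.** *If $1-x_{i,T}\le CM^{-7}$, then $|f_i-\tilde f_i|\le1/M$. If also $i<N$, then $x_{i+1,2}\ge c\eta^2\gamma_i^2$.*

*Proof.* Write $\xi=\xi_{i,T-1}$. Lemmas 1(ii) and 5 give $\|\alpha_{i,T}\|^2=q_*+O(M^{-7})$. Hence $\alpha_{i,T}$ is within $CM^{-7/2}$ of the coefficient vector of $\sqrt{q_*}\xi$.

The rows of $A_{i-1}-A_0$ lie in the span of earlier states. The projection of $s_{i,T-1}$ onto that span has norm at most $C\sqrt mM^{-7/2}$. By (2),

$$
\|r_{i,T}\|\le CM^{-5/2},\qquad \|z_{i,T}-\sqrt{q_*}\xi\|\le C\sqrt mM^{-7/2}.
\tag{9}
$$

Together with (7), this gives $|a_0^\top s_{i,T}-\tilde f_i|\le CM^{-3/2}$. Also,

$$
|(a_{i-1}-a_0)^\top s_{i,T}|\le|(a_{i-1}-a_0)^\top\phi(\sqrt{q_*}\xi)|+CM^{-5/2}.
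$$

The vector $a_{i-1}-a_0$ is determined before $\xi$. Hoeffding's inequality bounds the first term on the right by $CM\sqrt{\log m/m}\le C\varepsilon$. This proves the first claim.

For the second, let $V$ be the span of all $v$'s from the first $i$ examples. By (1),

$$
z_{i+1,1}=\mu+\beta u_i,\qquad \mu=B_{i-1}o_{y_{i+1}},\qquad \beta=\frac{\eta g^2\gamma_i}{2\sqrt3}.
$$

Both $V$ and $\mu$ are determined before $\xi$. Put $w=a_0\odot\phi'(\sqrt{q_*}\xi)$. Lemma 3, with $L=C\|a_0\|_\infty$, gives

$$
\operatorname{dist}\big(w,V+\mathbb R\phi(\mu)\big)\ge\|a_0\|\sqrt{\operatorname{Var}\phi'(\sqrt{q_*}Z)}-C\varepsilon\ge c.
$$

By (2) and (9), $\|u_i-w\|\le CM^{-3}$. Furthermore, $\|\mu\|\le C$, $\|u_i\|_\infty\le C\varepsilon$ and $|\phi'(z)-1|\le|z|$. Hence

$$
\|s_{i+1,1}-\phi(\mu)-\beta u_i\|\le|\beta|\,\|u_i\|_\infty\big(\|\mu\|+|\beta|\|u_i\|\big)\le C\varepsilon|\beta| .
$$

It follows that $\operatorname{dist}(s_{i+1,1},V)\ge c|\beta|$, regardless of how $\beta$ depends on $\xi$. Since $\|s_{i+1,1}\|\le C$, the second claim follows. ∎

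### B.3 Proof of Theorem 1(b)

Given $a_0$ and the data, the variables $\tilde f_i$ are i.i.d. and symmetric by Lemma 4. Suppose $a_0$ satisfies the norm bounds of Section A.4. Hoeffding's inequality gives $\max_i|\tilde f_i|\le C\sqrt{\log M}$ with probability at least $1-\delta/4$.

We have $x_{1,2}=1$. If $x_{i,2}\ge\eta^2/M^3$, then Lemmas 6 and 7 give $|f_i-\tilde f_i|\le1/M$. Therefore $|\gamma_i|\ge\frac12e^{-|f_i|}\ge1/M$, and Lemma 7 gives $x_{i+1,2}\ge\eta^2/M^3$. By induction, $|f_i-\tilde f_i|\le1/M$ for every $i$.

The Berry–Esseen theorem gives

$$
\Pr\big(|\tilde f_i|\le1/M\mid a_0\big)\le C/M+C\|a_0\|_\infty\le C/M .
$$

The events $y_i\tilde f_i<-1/M$ are thus conditionally independent, each with probability at least $1/2-C/M$, and each forces a mistake. With probability at least $1-\delta/4$, they occur for a fraction at least $1/2-C\sqrt{\log(1/\delta)/N}$ of the examples.

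Now apply the first inequality in (3). The total failure probability is at most $3\delta/4+1/m+NT/m^2\le\delta$. ∎

## C Alignment and the matching upper bound

### C.1 Proof of Theorem 1(a)

Evaluate every example at $\theta_0$. The gradient formulas behind (1) give $\|J_i\|^2\le Cm$. With probability at least $1-\delta/2$, the tags are distinct.

Since $\|z_{i,T}\|\le C\sqrt m$, at least half of its coordinates are bounded by a constant. The vector $a_0$ is independent of $z_{i,T}$, so $\|u_i\|\ge c$ except with probability $e^{-cm}$. The tag columns of $W^{(3)}$ therefore contribute a diagonal matrix at least $c\,\mathrm{Id}$ to $JJ^\top$. If $S$ has rows $s_{i,T}^\top$, we obtain $JJ^\top\succeq SS^\top+c\,\mathrm{Id}$. Thus

$$
\mathrm{FLA}\le\min_w\big\{\|w\|^2+c^{-1}\|\mathbf y-Sw\|^2\big\}.
$$

Let $\hat s_y$ be the expectation of a final state with label $y$ over its tag column of $B_0$, with all other weights fixed. It does not depend on the tag, and $\|\hat s_y-\bar s_{y,T}\|\le C$. By Lemma 5, $\hat s_+$ and $\hat s_-$ are nearly orthogonal and have norms of order $\sqrt m$. The least-norm solution of $w^\top\hat s_y=y$, $y=\pm1$, therefore has $\|w\|^2\le C/m$.

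This $w$ does not depend on the tag columns. As a function of the standardized tag column, $w^\top s_{i,T}$ is $C\|w\|/\sqrt m$-Lipschitz and has mean $y_i$. With probability at least $1-1/m$, Gaussian concentration gives

$$
\|\mathbf y-Sw\|^2\le CN\|w\|^2\frac{\log m}m\le\frac Cm .
$$

This proves (a). ∎

### C.2 Proof of Theorem 1(c)

Use the run with reference examples, and work on $\mathcal E$. Fix $i$ and put $y=y_i$.

**The memories stay close.** For $2\le t<T$, equation (1) gives

$$
r_{i,t}=\eta g^2\sum_{k<i}\gamma_ku_k\langle s_{k,T-1},s_{i,t-1}\rangle .
$$

The two time indices differ. Lemma 5 therefore yields

$$
\|r_{i,t}\|\le C\eta NT\varepsilon\sqrt m\,\|s_{i,t-1}\|\le C\eta M^3\sqrt{mq_t}.
$$

The final bound also holds at $t=1$, where $\|r_{i,1}\|\le C\eta N$.

Let $\omega_t=\|\alpha_{i,t}-\bar\alpha_{y,t}\|/\sqrt{q_t}$, so $\omega_1=0$. Every point on the segment between these coefficient vectors has norm $\sqrt{q_t}(1+O(T\varepsilon+\omega_t))$. Integrate the derivative of $\phi(\Xi\,\cdot)$ along this segment. Using (U2), Lemma 1(iv) and (5), we get

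$$
\omega_{t+1}\le\sqrt{\chi(q_t)}\,(1+CT\varepsilon+C\omega_t)\,\omega_t+C\eta M^3+Cm^{-1/2}\mathbf 1\{t+1=T\}.
$$

While $\omega_t\le1/T$, the product of the factors in parentheses is bounded. Induction and Lemma 1(ii) then give, for all $t\le T$,

$$
\omega_t\le CM^4\chi^{(T-T^\star)/2}+Cm^{-1/2}\le M^{-4}.
$$

The last inequality uses $T\le T^\star-C\log M$.

**The predictions follow a fixed kernel.** Put $\bar u_y=a_0\odot\phi'(\bar z_{y,T})$. The preceding estimate, together with (2), (5) and (6), gives

$$
\|s_{i,T-1}-\bar s_{y,T-1}\|+\|z_{i,T}-\bar z_{y,T}\|\le C\sqrt mM^{-4},\qquad \|u_i-\bar u_y\|\le CM^{-7/2}.
$$

Decompose

$$
f_i=a_0^\top\phi(\Xi\alpha_{i,T})+a_0^\top\big(s_{i,T}-\phi(\Xi\alpha_{i,T})\big)+(a_{i-1}-a_0)^\top s_{i,T}.
$$

By (7), the first term is $a_0^\top\bar s_{y,T}+O(M^{-2})$. By the mean value theorem, the second is $\tilde u^\top r_{i,T}$ for some $\tilde u$ within $CM^{-7/2}$ of $\bar u_y$.

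Substitute (1) into the last two terms, and replace each state and each $u_k$ by its reference value. Since $\eta Nm\le M$, this costs $O(M^{-5/2})$. Terms from the opposite label contribute $O(MT\varepsilon)$ by Lemma 5, and the change in $B$ contributes $O(M/m)$. We obtain

$$
y f_i=y\,a_0^\top\bar s_{y,T}+\eta K_y\sum_{k<i:\,y_k=y}|\gamma_k|+O(M^{-2}),
\tag{10}
$$

where $K_y=\|\bar s_{y,T}\|^2+g^2\|\bar u_y\|^2\|\bar s_{y,T-1}\|^2\asymp m$.

The reference states are independent of $a_0$. With probability at least $1-\delta/4$, both values $|a_0^\top\bar s_{\pm,T}|$ are at most $C\sqrt{\log(1/\delta)}$. Every mistake has $|\gamma_k|\ge1/2$, so (10) implies

$$
I\le2+\frac{C\sqrt{\log(1/\delta)}}{\eta m}.
$$

The second inequality in (3) gives the claimed bound.

If only $a$ is trained, then $r_{i,t}=0$ and $\omega_t\le Cm^{-1/2}$, without any upper condition on $T-T^\star$. The same argument applies with $K_y=\|\bar s_{y,T}\|^2$. ∎

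### C.3 Proof of Corollary 2

If $\eta\ge m^{-2}$, take $T=\lceil C\log m\rceil$ with $C$ large. Then $M^{20}\le m$ for large $m$, and Theorem 1(a) and (b) apply.

If $\eta<m^{-2}$, take $T=\lceil T_0\rceil$. Then (10) holds and gives $f_i=a_0^\top\bar s_{y_i,T}+o(1)$ as $m\to\infty$. Given $A_0$ and $B_0$, the two reference predictions are jointly Gaussian and centered. By Lemma 5, their variances are bounded below and their correlation is $o(1)$. With probability $1/4-o(1)$, every example is therefore misclassified. Apply (3) and Theorem 1(a). ∎

## D Generalization bound for full backpropagation

By Lemma 1, $G(q_t)\ge\chi$ and $\Gamma_t^2=(q_t/q_1)\prod_{k<t}\chi(q_k)$. Together with Lemma 5, this gives

$$
\Gamma_t/\Gamma_k\ge\chi^{(t-k)/2}\ \ (k\le t),\qquad \|\bar s_{y,t-1}\|\le C\Gamma_t,\qquad \Gamma_T\ge c\sqrt m.
\tag{11}
$$

In particular, $\eta\le1/m$ and $M=NT/\delta$.

Fix a label $y$ and suppress it in the reference trajectory. Put $D_t=\operatorname{diag}\phi'(\bar z_t)$ and

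$$
H_{t,k}=A_0D_{t-1}\cdots A_0D_k,\qquad H_{k,k}=\mathrm{Id}.
$$

For any example, write $b_t=\partial f/\partial z_t$. The full gradient has the block $\rho\kappa\sum_tb_ts_{t-1}^\top$ for each of $W^{(1)}$ and $W^{(2)}$. Its other blocks are $\rho\kappa\sum_tb_te_t^\top$ and $s_T$. Let $\bar J_y$ be the full gradient of the reference example, for which $\bar b_t=(D_TH_{T,t})^\top a_0$.

### D.1 Useful lemmas

**Lemma 8.** *With probability $1-O(1/m)$, for both labels and all $k\le t\le T$,*

$$
\|H_{t,k}\|\le CT^2\,\Gamma_t/\Gamma_k,\qquad \|\bar b_1\|\ge c\,\Gamma_T/T^2,\qquad \|\bar J_y\|\le CT^3\Gamma_T .
$$

*Proof.* Fix $k$, and choose an independent uniformly random subspace $E\subset\mathbb R^m$ of dimension $p=\lfloor m/T^4\rfloor$. Reveal the reference trajectory as in Section A.4. Then continue Gram–Schmidt with the vectors $D_tH_{t,k}w$, for $t=k,\dots,T-1$ in order and $w$ in a basis of $E$.

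The proof of Lemma 4 still applies. The enlarged matrix $\Xi$ has at most $2m/T^3$ columns, so Lemma 2 holds with error $O(1/T)$.

For $w\in E$ and $t>k$, we have $H_{t,k}w=\Xi\beta_t$, where $\beta_t$ is linear in $w$ and

$$
\|\beta_{k+1}\|=\frac g{\sqrt m}\|D_kw\|,\qquad \|\beta_{t+1}\|=\frac g{\sqrt m}\|D_t\Xi\beta_t\|.
$$

By (U2) and Lemmas 1(iv) and 5,

$$
\frac{g^2}m\|D_t\Xi\beta_t\|^2\le G(q_t)(1+C/T)\|\beta_t\|^2 .
$$

The reverse inequality, with $1-C/T$, holds if $\beta_t\perp\bar\alpha_t$. Multiplying the upper bounds gives $\|H_{t,k}w\|\le C(\Gamma_t/\Gamma_k)\|w\|$ on $E$.

A top right singular vector $v$ of $H_{t,k}$ is independent of $E$. Except with probability $e^{-cp}$, its projection satisfies $\|P_Ev\|^2\ge p/(2m)$. Testing on $w=P_Ev/\|P_Ev\|$ gives $\|H_{t,k}w\|\ge\|H_{t,k}\|\sqrt{p/(2m)}$, which proves the first bound.

For the second, take $k=1$ and impose $\beta_t\perp\bar\alpha_t$ for $2\le t\le T$. These conditions leave a subspace of $E$ of dimension at least $p-T\ge p/2$. Since $\|\bar z_1\|\le C$, we have $D_1\succeq c\,\mathrm{Id}$. The reverse inequalities show that $D_TH_{T,1}$ has at least $p/2$ singular values above $c\Gamma_T$. This matrix is independent of $a_0$, so $\|\bar b_1\|^2\ge c\Gamma_T^2p/m$ except with probability $e^{-cp}$.

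The third bound follows from the first, (11) and the gradient formula. Finally, take a union bound over $y$, $k$ and $t$. ∎

**Lemma 9.** *With probability $1-O(1/m)$, every example $(X,y)$ and every $\theta$ with $\|\theta-\theta_0\|\le M/\Gamma_T$ satisfy*

$$
\|\nabla f(X;\theta)-\bar J_y\|\le CM^{-8}\Gamma_T .
$$

*Proof.* Let $t_*=T-\lceil40\log M/\log\chi\rceil$. The width assumption ensures $t_*\ge1$, and (11) gives $\Gamma_{t_*}/\Gamma_T\le M^{-20}$. Below, the exponents in $M^{O(1)}$ depend only on $\rho$. We choose the exponent in $m\ge M^C$ after them.

*Forward pass.* Put $d_t=z_t-\bar z_t$ and $d_0=0$. Taylor's theorem and (11) give, for $t<T$,

$$
d_t=\sum_{k\le t}H_{t,k}h_k,\qquad \|h_k\|\le C\|d_{k-1}\|^2+\frac{CM}{\Gamma_T}\big(\Gamma_k+\|d_{k-1}\|\big).
$$

We claim that $\|d_t\|\le M^5\Gamma_t/\Gamma_T\le M^{-15}$ for $t\le t_*$. If this holds at earlier times, then $\|h_k\|\le CM\Gamma_k/\Gamma_T$. Lemma 8 gives $\|d_t\|\le CT^3M\Gamma_t/\Gamma_T$, which closes the induction.

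In the remaining $O(\log M)$ steps, $\|d_t\|\le C\|d_{t-1}\|+CM$, including the effect of the last edge feature. Hence $\|d_t\|\le M^{O(1)}$ there.

*Last steps of the backward pass.* We have $b_T=\phi'(z_T)\odot a$ and $b_t=\phi'(z_t)\odot A^\top b_{t+1}$. For $t_*<t<T$, the vector $A_0^\top\bar b_{t+1}$ is the image of $a_0$ under an independent matrix of norm $M^{O(1)}$. With probability $1-O(1/m)$, all these vectors have coordinates at most $M^{O(1)}/\sqrt m$. Subtracting the two backward recursions gives

$$
\|b_t-\bar b_t\|\le C\|b_{t+1}-\bar b_{t+1}\|+M^{O(1)}/\sqrt m .
$$

Likewise $\|b_T-\bar b_T\|\le M^{O(1)}/\sqrt m$. Thus $\|b_t-\bar b_t\|\le M^{O(1)}/\sqrt m\le M^{-20}$ for all $t>t_*$.

*Earlier steps.* For $k\le t_*$, the matrix $F_k=A\operatorname{diag}\phi'(z_k)-A_0D_k$ has norm at most $CM^{-15}$. For $t\le t_*$,

$$
b_t-\bar b_t=H_{t_*+1,t}^\top(b_{t_*+1}-\bar b_{t_*+1})+\sum_{k=t}^{t_*}H_{k,t}^\top F_k^\top b_{k+1}.
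$$

We prove $\|b_t-\bar b_t\|\le M^{-9}\Gamma_T/\Gamma_t$ by downward induction. The hypothesis and Lemma 8 give $\|b_{k+1}\|\le CT^2\Gamma_T/\Gamma_{k+1}$. The right side then has norm at most $CT^5M^{-15}\Gamma_T/\Gamma_t$, which closes the induction.

*The gradient.* By (11), the differences $b_t-\bar b_t$ contribute at most $CTM^{-9}\Gamma_T$ to the gradient difference. The remaining terms are at most

$$
C\sum_t\|b_t\|\|d_{t-1}\|+C\|b_T\|+\|d_T\|\le M^{O(1)}\le M^{-8}\Gamma_T .
$$

This proves the lemma. ∎

### D.2 Proof of Theorem 2

We use the perceptron argument for logistic loss, in the style of Ji and Telgarsky (2020). Inside the ball of Lemma 9, each step has norm at most $C/(T^3\Gamma_T)$. All $N$ iterates therefore remain in that ball.

Set $w_i=\eta\sum_{k\le i}\gamma_k\bar J_{y_k}$. Apply Lemma 9 to each step, and along the segment from $\theta_0$ to $\theta_{i-1}$. This gives

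$$
f_i=f(X_i;\theta_0)+\langle\bar J_{y_i},w_{i-1}\rangle+O(M^{-7}).
$$

Each $f(X_i;\theta_0)$ is conditionally centered Gaussian with variance at most $1$. With probability at least $1-\delta/4$, all of them have absolute value at most $C\sqrt{\log M}$. Since $\eta\|\bar J_y\|^2\le C$,

$$
\|w_i\|^2-\|w_{i-1}\|^2\le\eta|\gamma_i|\,(2y_if_i+C\log M).
$$

Let $\Sigma=\sum_i|\gamma_i|$. The inequality $|\gamma_i|y_if_i\le|\gamma_i|\log N+1/N$ yields

$$
\|w_N\|^2\le C\eta(\Sigma+1)\log M .
$$

In column $o_y$ of the $W^{(3)}$ block, $\bar J_{-y}$ vanishes, while $\bar J_y$ has norm at least $c\Gamma_T/T^2$ by Lemma 8. All $\gamma_i$ with a given label have the same sign. Therefore

$$
\|w_N\|^2\ge c\eta^2\Sigma^2\Gamma_T^2/T^4=c\eta\Sigma^2/T^{10}.
$$

Comparing the two bounds gives $I\le2\Sigma\le CT^{10}\log M$. The second inequality in (3) completes the proof. ∎
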